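# Lipschitz stability of optimal controls for steady Navier-Stokes flows at large Reynolds numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study velocity tracking for the steady Navier-Stokes equations with no-slip condition, viscosity $\nu$, control cost $\gamma$, and pointwise convex control constraints. Roubíček and Tröltzsch proved Lipschitz stability for small Reynolds numbers under a second-order condition. We remove the smallness assumption if $\gamma>0$ and, near one boundary point, the constraint sets contain a fixed ball about the origin.

Our main result removes the second-order condition as well. Let the constraint sets be comparable to the ball of radius $r\le\infty$, and let the length $\ell=\max\{(\gamma\nu^2)^{1/4},(\nu^2/r)^{1/3}\}>0$ be small. If a Reynolds number of the target, formed with $\ell$, is below a constant, then the globally optimal state is unique and Lipschitz stable, uniformly in $\nu$. For $\gamma>0$ so is the control. This threshold is sharp up to a constant factor.

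In two dimensions the threshold is met for every $\nu$ and every target in $L^q$, $q>2$, once $\gamma$ is small and $r$ is large. In three dimensions we need $q>3$ and either some fractional smoothness of the target or $r\ge\nu^{1/2}\gamma^{-3/4}$.

**Key Words:** Flow control, large Reynolds number, Lipschitz stability, global optimality, nonuniqueness.

**AMS Subject Classification.** 49K20, 49K40, 35Q30, 76D55, 90C31

## 0 Introduction

Roubíček and Tröltzsch (2003) analysed how optimal controls of steady incompressible flows react to perturbations of the cost and of the state equation. Their Theorem 3.4 gives local Lipschitz stability under two hypotheses: the admissible forces are at most of order $\nu^2$, so that the Reynolds number is small, and a second-order sufficient condition holds. Using an increment formula of Málek and Roubíček (1999), they also obtained global stability when the $L^q$-norm of the target is at most of order $\nu$.

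Later work treats evolutionary flows (Wachsmuth (2005)), state constraints (de los Reyes and Griesse (2008)) and bang-bang controls (Domínguez Corella et al. (2024)). Weaker second-order conditions appear in Tröltzsch and Wachsmuth (2006) and, for semilinear equations, in Qui and Wachsmuth (2019). Casas, Mateos and Raymond (2007) and Fuica and Jork (2026) replace smallness by invertibility of the linearized equation. Optimality conditions without invertibility are studied by Abergel and Casas (1993) and, for semilinear equations, by Vexler (2026). The stability results in this literature assume a coercivity or growth condition at the unknown solution.

Global optimality can be certified by a bound on the adjoint state, see Málek and Roubíček (1999) and Ahmad Ali, Deckelnick and Hinze (2016). On the other hand, Christof and Hafemeyer (2022) showed that nonlinear tracking problems have several solutions for suitable desired states and controls. We know of no earlier result that locates, in terms of the data, the transition between these two situations for flows at large Reynolds numbers.

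Our main goal is to locate it. We assume that the constraint sets lie between the balls of radii $r$ and $\kappa r$, and that
$$\ell=\max\{(\gamma\nu^2)^{1/4},(\nu^2/r)^{1/3}\}$$
is positive and small. The first length is the layer thickness familiar from cheap control, cf. Lions (1973). We form a Reynolds number $\mathrm{Re}_\ell(u_{\rm d})$ of the target with $\ell$ in place of the size of the domain. If it is small, the globally optimal state is unique and depends on the target with $L^2$-Lipschitz constant 4 (Theorem 4.3). No second-order condition is assumed, and $\gamma=0$ is allowed. For $\gamma>0$, the control is unique and stable too, and the full conclusion of Roubíček and Tröltzsch holds. If the bound on $\mathrm{Re}_\ell$ is enlarged by a fixed factor, uniqueness fails (Theorem 5.3).

For example, without control constraints and for small $\gamma\nu^2>0$, the largest $L^q$-ball of targets about zero on which uniqueness holds has radius of order
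$$\nu\,(\gamma\nu^2)^{-(1-n/q)/4},\qquad n<q<\infty,$$
whereas the earlier result gives a radius of order $\nu$.

We also improve the local theorem itself. Its smallness hypothesis can be dropped if the constraint sets contain a fixed ball about the origin near one boundary point (Theorem 3.3). Without control constraints, and for reference solutions with bounded gradients and a fixed coercivity constant, the Lipschitz constant is independent of $\nu$ (Theorem 3.5).

Section 1 introduces the problem and its scaling, and Section 2 the optimality conditions. Sections 3 and 4 contain the local and the global analysis. Section 5 proves sharpness.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^2$-boundary $\Gamma$ and $0\in\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $\|\cdot\|_p$ for the norm of $L^p$. The ball of radius $t$ about $x$ is $B_t(x)$, and $B_t=B_t(0)$.

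Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2$ and $W^{1,2}$. Let $P$ be the orthogonal projection onto $H$, and $A=-P\Delta$ the Stokes operator on $X=V\cap W^{2,2}$. The space $X$, normed by $\|Av\|$, is compactly embedded in $V\cap C(\overline\Omega)$. Put $b(u,v,w)=((u\cdot\nabla)v,w)$ and
$$E(u)=\nu Au+P(u\cdot\nabla)u .$$

Throughout, $\nu>0$, $\gamma\ge0$ and $u_{\rm d}\in L^2(\Omega;\mathbb R^n)$. The mapping $S:\Omega\rightrightarrows\mathbb R^n$ is measurable with closed convex values, and
$$\mathcal F_{\rm ad}=\{f\in L^2(\Omega;\mathbb R^n);\ f(x)\in S(x)\text{ a.e.}\}\ne\emptyset .$$
For $\varepsilon=(\varepsilon^s,\varepsilon^u,\varepsilon^f)\in L^2(\Omega;\mathbb R^n)^3$ we consider
$$(\mathfrak P_\varepsilon)\quad\begin{cases}\text{Minimize}& J_\varepsilon(u,f)=\frac12\|u-u_{\rm d}\|^2+\frac\gamma2\|f\|^2-(\varepsilon^u,u)-(\varepsilon^f,f)\\ \text{subject to}& E(u)=P(f+\varepsilon^s),\quad u\in X,\quad f\in\mathcal F_{\rm ad}.\end{cases}$$
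For $\varepsilon=0$ we write $(\mathfrak P)$ and $J$.

Every force in $L^2$ produces at least one weak solution, and all weak solutions are bounded in $X$ in terms of the force, see Galdi (2011). A control may have several states, so we minimize over pairs. If $\gamma>0$ or $\mathcal F_{\rm ad}$ is bounded, global solutions exist by weak compactness.

Given a length $\ell>0$, the substitution
$$x=\ell x',\qquad u=\frac\nu\ell u',\qquad f=\frac{\nu^2}{\ell^3}f',\qquad w=\ell w' \tag{1.1}$$
leads to a problem of the same form on $\Omega_\ell=\Omega/\ell$, with viscosity 1 and control cost $\gamma\nu^2/\ell^4$. Here $w$ is the adjoint state introduced below. The data $u_{\rm d},\varepsilon^u$ scale like $u$, the data $S,\varepsilon^s$ like $f$, and $\varepsilon^f$ like $w$. The quantity $\|\nabla w\|_\infty$ is unchanged. So are the constants in the standard inequalities
$$\|\nabla^2v\|\le C\|Av\|,\quad \|\nabla v\|^2\le\|v\|\|Av\|,\quad \|v\|_\infty\le C\|v\|^{1-n/4}\|Av\|^{n/4}\qquad(v\in X). \tag{1.2}$$

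## 2 Optimality conditions

With $Dw=\nabla w+(\nabla w)^\top$, define operators from $X$ to $H$ by
$$L_uv=\nu Av+P\big((u\cdot\nabla)v+(v\cdot\nabla)u\big),\qquad L_u^*w=\nu Aw-P(Dw)u .$$
For $u\in X$ both are compact perturbations of $\nu A$. Integration by parts gives $(L_uv,w)=(v,L_u^*w)$ and
$$((Dw)v,v)=-2b(v,v,w),\qquad |b(v,v,w)|\le\|\nabla w\|_\infty\|v\|^2. \tag{2.1}$$
The *optimality system* of $(\mathfrak P_\varepsilon)$, for $(u,w,f)\in X^2\times\mathcal F_{\rm ad}$, is
$$\begin{aligned}&E(u)=P(f+\varepsilon^s),\qquad L_u^*w=P(u_{\rm d}+\varepsilon^u)-u,\\ &(\gamma f-w-\varepsilon^f,\tilde f-f)\ge0\quad\forall\tilde f\in\mathcal F_{\rm ad}.\end{aligned} \tag{2.2}$$
For $\gamma>0$ the inequality means $f=\Pi((w+\varepsilon^f)/\gamma)$, where $\Pi$ is the pointwise projection onto $S(x)$. Then (2.2) is the fixed-point equation for
$$\mathcal K_\varepsilon(u,w)=(\nu A)^{-1}P\Big(\Pi\big(\tfrac{w+\varepsilon^f}\gamma\big)+\varepsilon^s-(u\cdot\nabla)u,\ \ u_{\rm d}+\varepsilon^u-u+(Dw)u\Big). \tag{2.3}$$

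The increment formula of Málek and Roubíček (1999) does not require uniqueness of the state.

**Lemma 2.1** *If $(u,w,f)$ solves (2.2) and $(u+v,f+g)$ is admissible for $(\mathfrak P_\varepsilon)$, then*
$$J_\varepsilon(u+v,f+g)-J_\varepsilon(u,f)\ge\tfrac12\|v\|^2+\tfrac\gamma2\|g\|^2+b(v,v,w). \tag{2.4}$$

*Proof.* Since $L_uv=Pg-P(v\cdot\nabla)v$, the adjoint equation gives $(u-u_{\rm d}-\varepsilon^u,v)=b(v,v,w)-(g,w)$. Hence the left-hand side exceeds the right-hand side by $(\gamma f-w-\varepsilon^f,g)\ge0$. ∎

**Definition 2.2** *A solution $(\bar u,\bar w,\bar f)$ of (2.2) satisfies (SSC) if*
$$Q(v):=\|v\|^2+\gamma\|L_{\bar u}v\|^2+2b(v,v,\bar w)>0\qquad\forall v\in X\setminus\{0\}.$$

**Remark 2.3** The smallness assumption of Roubíček and Tröltzsch (2003) makes $L_{\bar u}$ injective. Their second-order condition gives $Q(v)\ge\delta\|L_{\bar u}v\|^2$, and therefore implies (SSC).

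## 3 Local stability analysis of $(\mathfrak P)$

In this section $\gamma>0$, and $(\bar u,\bar w,\bar f)$ solves (2.2) for $\varepsilon=0$. We use either of the following conditions:

- **(A)** $L_{\bar u}$ is injective.
- **(B)** There are $r>0$ and a neighbourhood $U$ of a point of $\Gamma$ such that $B_r\subset S(x)$ for a.a. $x\in U\cap\Omega$.

Condition (B) involves only the data. Since $\bar w$ is continuous and vanishes on $\Gamma$, it makes the constraint inactive on an open set. There we can use unique continuation, which for Stokes systems goes back to Fabre and Lebeau (1996). The following version is obtained by applying the Carleman inequality of Fernández-Cara et al. (2004), Theorem 1, to a time-independent solution.

**Proposition 3.1** *If $u,w\in X$, $L_u^*w=0$, and $w$ vanishes on a nonempty open subset of $\Omega$, then $w=0$.*

**Lemma 3.2** *Assume (SSC), and (A) or (B). There are $\delta_0,C>0$ with the following property. Let $(u_i,w_i,f_i)$ solve (2.2) for $\varepsilon_i$, $i=1,2$, where $\|\varepsilon_i^f\|\le\delta_0$ and*
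$$\|A(u_i-\bar u)\|+\|A(w_i-\bar w)\|\le\delta_0. \tag{3.1}$$
*Then $(u_i,f_i)$ is a strict local solution of $(\mathfrak P_{\varepsilon_i})$ in $X\times L^2$, and for $2\le p\le\infty$,*
$$\|u_1-u_2\|_{W^{2,2}}+\|w_1-w_2\|_{W^{2,2}}+\|f_1-f_2\|_p\le C\big(\|\varepsilon_1-\varepsilon_2\|+\|\varepsilon^f_1-\varepsilon^f_2\|_p\big). \tag{3.2}$$

*Proof.* The form $Q$ is $\gamma\nu^2\|Av\|^2$ plus a weakly sequentially continuous form. Being positive, it is coercive on $X$. By continuity there are $\alpha>0$ and $\gamma'\in(0,\gamma)$ such that, for small $\delta_0$ and all $(u,w)$ in the ball (3.1),
$$\|v\|^2+\gamma'\|L_uv\|^2+2b(v,v,w)\ge\alpha\|Av\|^2\qquad\forall v\in X. \tag{3.3}$$
In Lemma 2.1 we have $\|g\|\ge\|L_uv+P(v\cdot\nabla)v\|$. Thus the right-hand side of (2.4) is at least
$$\tfrac\alpha2\|Av\|^2-C\|Av\|^3+\tfrac{\gamma-\gamma'}2\|g\|^2,$$
which proves strict local optimality.

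Now let $(v,z,g)$ be the difference of the two solutions, $(u,w)$ the midpoint of the pairs $(u_i,w_i)$, and $e=\varepsilon_1-\varepsilon_2$. The equations are quadratic, so
$$L_uv=P(g+e^s),\qquad L_u^*z=P(Dw)v-v+Pe^u. \tag{3.4}$$
The two variational inequalities give $\gamma\|g\|^2\le(z+e^f,g)$. Testing the equations (3.4) with $z$ and $v$, respectively, we obtain
$$\|v\|^2+\gamma\|g\|^2+2b(v,v,w)\le(e^u,v)+(e^f,g)-(e^s,z).$$
Together with (3.3) and $\|L_uv\|\le\|g\|+\|e\|$, this yields
$$\|Av\|^2+\|g\|^2\le C\|e\|\big(\|e\|+\|v\|+\|g\|+\|z\|\big). \tag{3.5}$$

It remains to control $z$. Under (A), put $\omega=\emptyset$. Under (B), choose a nonempty open $\omega\subset U\cap\Omega$ on which $|\bar w|\le\gamma r/4$. The operator $z\mapsto(L^*_{\bar u}z,z|_\omega)$ is injective, by the Fredholm alternative in the first case and by Proposition 3.1 in the second. Since $L^*_{\bar u}-\nu A$ is compact,
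$$\|Az\|\le C\big(\|L^*_{\bar u}z\|+\|z\|_{L^2(\omega)}\big). \tag{3.6}$$
By (3.4), $\|L^*_{\bar u}z\|\le C(\|Av\|+\|e\|+\delta_0\|Az\|)$.

Under (B) we have $|w_i|\le\gamma r/2$ on $\omega$ for small $\delta_0$. The set $Z=\{|\varepsilon_1^f|+|\varepsilon_2^f|>\gamma r/2\}$ has measure at most $C\delta_0^2$. On $\omega\setminus Z$ both projections act as the identity, so $z=\gamma g-e^f$ there. On $Z$ we use $\|z\|_\infty\le C\|Az\|$. Hence
$$\|z\|_{L^2(\omega)}\le\gamma\|g\|+\|e\|+C\delta_0\|Az\|.$$

For small $\delta_0$, (3.6) therefore gives $\|Az\|\le C(\|Av\|+\|g\|+\|e\|)$. Inserting this in (3.5) proves (3.2) for $p=2$. The other exponents follow from $\gamma|g|\le|z|+|e^f|$. ∎

**Theorem 3.3** *Let $\nu,\gamma>0$ be arbitrary. Assume (SSC), and (A) or (B). There is $\delta_1>0$ such that, for $\|\varepsilon\|\le\delta_1$, system (2.2) has exactly one solution in the ball (3.1). It yields a strict local solution of $(\mathfrak P_\varepsilon)$, and any two of these solutions satisfy (3.2).*

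*Proof.* Only existence remains to be shown. The map $\mathcal K_\varepsilon$ is completely continuous on $X^2$ and Lipschitz in $\varepsilon$. Put $F=I-\mathcal K_0$ and $\bar\zeta=(\bar u,\bar w)$.

Two points of the ball (3.1) with the same image under $F$ solve (2.2) with the same $\varepsilon^s,\varepsilon^u$ and with $\varepsilon^f=0$. By Lemma 3.2 they coincide. Therefore the homotopy
$$h\mapsto F\big(\bar\zeta+\tfrac1{1+t}h\big)-F\big(\bar\zeta-\tfrac t{1+t}h\big),\qquad 0\le t\le1,$$
has no zero on the sphere of radius $\delta_0$. It ends in an odd map, so $F$ has nonzero Leray-Schauder degree by Borsuk's theorem, see Deimling (1985).

For small $\delta_1$, estimate (3.2) excludes fixed points of $\mathcal K_{t\varepsilon}$, $0\le t\le1$, on the boundary of the ball. Hence $\mathcal K_\varepsilon$ has a fixed point inside. ∎

By Remark 2.3, this contains Theorem 3.4 and Corollary 3.6 of Roubíček and Tröltzsch (2003).

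To follow the constants as $\nu\to0$, we need an estimate of the convective term that does not involve $\|\bar u\|_\infty$. It uses the cancellation known from pressure estimates for the Euler equations, cf. Temam (1975).

**Lemma 3.4** *For $a\in X\cap W^{1,\infty}$ and $v\in X$,*
$$|((a\cdot\nabla)v,Av)|\le C\|\nabla a\|_\infty\|v\|\|Av\|,$$
*where $C$ is invariant under dilations of $\Omega$.*

*Proof.* Write $Av=-\Delta v+\nabla\pi$, so that $\|\nabla\pi\|\le C\|Av\|$. Since $a$ is solenoidal and vanishes on $\Gamma$,
$$-((a\cdot\nabla)v,\Delta v)=\sum_{i,j,k}\int_\Omega\partial_ka_j\,\partial_jv_i\,\partial_kv_i\,dx .$$
Moreover $((a\cdot\nabla)v,\nabla\pi)=((v\cdot\nabla)a,\nabla\pi)$. Indeed, for smooth $\pi$ both sides equal $-\int a\cdot(\nabla^2\pi)v\,dx$, and smooth functions are dense in $W^{1,2}$. Now apply (1.2). ∎

**Theorem 3.5** *Let $S\equiv\mathbb R^n$ and $\ell=(\gamma\nu^2)^{1/4}$. Suppose that, for some $K,\delta>0$,*
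$$\sqrt\gamma\|\nabla\bar u\|_\infty+\|\nabla\bar w\|_\infty\le K,\qquad Q(v)\ge\delta\big(\|v\|^2+\gamma\|L_{\bar u}v\|^2\big)\quad\forall v\in X.$$
*Put*
$$[\varepsilon]=\sqrt\gamma\|\varepsilon^s\|+\|\varepsilon^u\|+\frac{\|\varepsilon^f\|}{\sqrt\gamma},\qquad [u,w]=\|u\|+\ell^2\|Au\|+\frac{\|w\|+\ell^2\|Aw\|}{\sqrt\gamma}.$$
*There are $c_1,c_2,C>0$, depending only on $\Omega,K,\delta$, such that for $[\varepsilon]\le c_1\nu\ell^{n/2-1}$ system (2.2) has exactly one solution with $[u-\bar u,w-\bar w]\le c_2\nu\ell^{n/2-1}$. Any two of these solutions satisfy*
$$[u_1-u_2,w_1-w_2]+\sqrt\gamma\|f_1-f_2\|\le C[\varepsilon_1-\varepsilon_2].$$

*Proof.* By (1.1) we may take $\nu=\gamma=\ell=1$ on $\Omega_\ell$. Then $f=w+\varepsilon^f$, and $(v,z)=(u-\bar u,w-\bar w)$ has to solve
$$L_{\bar u}v-z=P\big(\varepsilon^s+\varepsilon^f-(v\cdot\nabla)v\big),\qquad L_{\bar u}^*z+v-P(D\bar w)v=P\big(\varepsilon^u+(Dz)v\big).$$
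For arbitrary $(v,z)\in X^2$, denote the left-hand sides by $h_1,h_2$. Then $Q(v)=(h_2,v)+(h_1,L_{\bar u}v)$. This bounds $\|v\|$ and $\|L_{\bar u}v\|$, and then $\|z\|$ and $\|L_{\bar u}^*z\|$, by $C(\|h_1\|+\|h_2\|)$.

Since $P\nabla(z\cdot\bar u)=0$, the operators $L_{\bar u}$ and $L^*_{\bar u}$ differ from $A\pm P(\bar u\cdot\nabla)$ by operators of norm at most $K$ on $H$. Testing with $Av$ and $Az$ and using Lemma 3.4, we get $[v,z]\le C(\|h_1\|+\|h_2\|)$.

The linear operator on the left is Fredholm of index zero, so it has an inverse with this bound. By (1.2), the bilinear terms on the right are bounded in the norm $[\cdot,\cdot]$, uniformly in the dilation. The contraction principle completes the proof. ∎

**Remark 3.6** These hypotheses allow flows of fixed size as $\nu\to0$. Let $a$ be a smooth steady Euler flow with compact support in $\Omega$, see Section 5. Take $\bar u=a$, $\bar f=-\nu\Delta a$, $\bar w=\gamma\bar f$ and $u_{\rm d}=a+L_a^*\bar w$. For fixed $\gamma$ and all small $\nu$, the theorem applies with fixed $K$ and $\delta=1/2$.

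## 4 Global analysis of $(\mathfrak P)$

From now on, no reference solution is given. We fix $n<q<\infty$ and $\kappa\ge1$, and assume that $\gamma\ge0$, $0<r\le\infty$, and
$$B_r\subset S(x)\subset\overline{B}_{\kappa r}\ \text{ a.e.},\qquad \ell:=\max\{(\gamma\nu^2)^{1/4},(\nu^2/r)^{1/3}\}>0. \tag{4.1}$$
This includes balls, boxes with comparable bounds, and, for $r=\infty$, the unconstrained problem.

Let $u_{\rm d}\in L^q$. Then $y=Pu_{\rm d}\in L^q$, and replacing $u_{\rm d}$ by $y$ changes $J$ by a constant. We distinguish case (I), $\ell^4=\gamma\nu^2$, from case (II), $\ell^4>\gamma\nu^2$, and define
$$\mathrm{Re}_\ell(u_{\rm d})=\frac{\ell^{1-n/q}}\nu\|y\|_q+\begin{cases}0&\text{in case (I)},\\[2pt] \dfrac{\ell^{1-n/2}}\nu\displaystyle\inf_{v\in V}\big(\|y-v\|+\ell\|\nabla v\|\big)&\text{in case (II)}.\end{cases} \tag{4.2}$$
This number is invariant under (1.1). In the next two lemmas we work in the scaled variables on $\Omega_\ell$, where the viscosity is 1 and
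$$\text{(I)}\quad\gamma=1,\ r\ge1,\qquad\text{or}\qquad\text{(II)}\quad\gamma<1,\ r=1 .$$
Constants depend only on the original domain $\Omega$, on $q$ and on $\kappa$.

We recall the $L^q$-theory of the Stokes system from Farwig and Sohr (1994). The operator $A^{-1}P$ maps $L^q$ boundedly into $W^{2,q}$. For $z\in W^{2,q}\cap W^{1,q}_0$ and $\pi\in W^{1,q}$,
$$\|\nabla^2z\|_q\le C\big(\|\nabla\pi-\Delta z\|_q+\|\nabla\operatorname{div}z\|_q\big), \tag{4.3}$$
$$t\|z\|_q+\|\nabla^2z\|_q\le C\|\mathrm itz-\Delta z+\nabla\pi\|_q\qquad(t>0,\ \operatorname{div}z=0). \tag{4.4}$$
The constants in (4.3) and (4.4) are invariant under dilations.

There is $\ell_0=\ell_0(\Omega)>0$ with the following property. For $\ell\le\ell_0$ and $x\in\overline{\Omega_\ell}$, the set $\Omega_\ell\cap B_2(x)$ lies in a domain $G_x\subset\Omega_\ell$ that has diameter at most $C$ and is star-shaped with respect to a unit ball. One takes a ball or a boundary cylinder. The Sobolev, Gagliardo-Nirenberg and Bogovskiĭ estimates hold on $G_x$ with uniform constants. Put
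$$N_p(h)=\sup_{x\in\overline{\Omega_\ell}}\|h\|_{L^p(\Omega_\ell\cap B_1(x))},\qquad\|v\|_{C^1}=\max\{\|v\|_\infty,\|\nabla v\|_\infty\}.$$
As $q>n$, interpolation on the sets $G_x$ gives, for every $\theta>0$,
$$\|v\|_{C^1}\le\theta N_q(\nabla^2v)+C_\theta N_2(v). \tag{4.5}$$
Local norms are needed because a saturated control is bounded, but not uniformly bounded in $L^q(\Omega_\ell)$.

**Lemma 4.1** *If $\ell\le\ell_0$, $h\in L^q$ and $Av=Ph$, then $N_q(\nabla^2v)\le C(N_q(h)+\|v\|_{C^1})$.*

*Proof.* Write $-\Delta v+\nabla\pi=h$, and let $\pi_x$ be the mean of $\pi$ on $G_x$. Duality with the Bogovskiĭ operator gives
$$\|\pi-\pi_x\|_{L^q(G_x)}\le C\big(\|\nabla v\|_{L^q(G_x)}+\|h\|_{L^q(G_x)}\big).$$
Apply (4.3) to $\chi v$ and $\chi(\pi-\pi_x)$, where $\chi$ is a standard cut-off function supported in $B_2(x)$ and equal to 1 on $B_1(x)$. ∎

**Lemma 4.2** *There are $\delta\in(0,\frac14]$ and $c>0$ with the following property. Assume (4.1), $\ell\le\ell_0$ and $\eta:=\mathrm{Re}_\ell(u_{\rm d})\le c$. If a solution of the scaled system (2.2) with $\varepsilon=0$ satisfies $\|u\|_{C^1},\|w\|_{C^1}\le\delta$, then $\|u\|_{C^1},\|w\|_{C^1}\le\delta/2$. If $\eta=0$, then $u=w=0$.*

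*Proof.* We take $c\le1$.

*Case (I).* Here $|w|\le r$ and $\gamma=1$, so $f=w$. The complex field $z=u+\mathrm iw$ solves
$$(A+\mathrm i)z=P\big(\mathrm iy-(u\cdot\nabla)u+\mathrm i(Dw)u\big).$$
By (4.4), $\|z\|_q+\|\nabla^2z\|_q\le C(\eta+\delta\|z\|_q)$. Fix $\delta\le1/4$ with $C\delta\le1/2$. Then (4.5) gives $\|z\|_{C^1}\le C\eta$, which proves both claims.

*Case (II).* We compare $u$ with the smoothed target $u_0=(I+A)^{-1}y$, which need not be an admissible state. Split $y=(y-v)+v$ with $v\in V$, apply the spectral theorem, and take the infimum over $v$. This gives
$$\|y-u_0\|=\|Au_0\|\le\eta,\qquad\|\nabla u_0\|\le\eta .$$
Hence $N_2(u_0)\le N_2(y)+\eta\le C\eta$. By (1.2) and the Sobolev inequality on $G_x$, we get $\|u_0\|_\infty\le C\eta$. It follows that $\|E(u_0)\|\le C\eta$.

Now put $v=u-u_0$. Then $L_uv=Pf-E(u_0)+P(v\cdot\nabla)v$. Testing with $w$ and using $L_u^*w=y-u_0-v$, we find
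$$\|v\|^2+(f,w)+b(v,v,w)=(y-u_0,v)+(E(u_0),w). \tag{4.6}$$
Since $|w|\le1=r$, we may take $\tilde f=w$ in (2.2). This yields
$$(f,w)\ge\|w\|^2-\gamma(f,w-f)\ge\tfrac34\|w\|^2,$$
whether or not the constraint is active. Also $|b(v,v,w)|\le\frac14\|v\|^2$ by (2.1). Thus (4.6) implies $\|v\|+\|w\|\le C\eta$, and so
$$N_2(u)+N_2(w)\le C\eta. \tag{4.7}$$
This settles the case $\eta=0$.

Finally, $Au=P(f-(u\cdot\nabla)u)$ with $|f|\le\kappa$, and $Aw=P(y-u+(Dw)u)$. Lemma 4.1 gives $N_q(\nabla^2u)+N_q(\nabla^2w)\le C$. By (4.5) and (4.7),
$$\|u\|_{C^1}+\|w\|_{C^1}\le C\theta+CC_\theta\eta .$$
Choose first $\theta$ and then $c$ small. ∎

We return to the original variables and state the main result.

**Theorem 4.3** *There are $\ell_0=\ell_0(\Omega)>0$ and $c=c(\Omega,q,\kappa)>0$ such that the following holds for all $\nu>0$ and $\gamma\ge0$. Assume (4.1), $\ell\le\ell_0$, $u_{\rm d}\in L^q$, and $\mathrm{Re}_\ell(u_{\rm d})\le c$.*

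*(i) System (2.2) with $\varepsilon=0$ has a solution $(\bar u,\bar w,\bar f)$ with $\|\nabla\bar w\|_\infty\le1/4$. Every admissible pair satisfies*
$$J(u,f)\ge J(\bar u,\bar f)+\tfrac14\|u-\bar u\|^2+\tfrac\gamma2\|f-\bar f\|^2. \tag{4.8}$$
*Thus $\bar u$ is the only globally optimal state. If $\gamma>0$, then $\bar f$ is the only globally optimal control.*

*(ii) For $\varepsilon=(0,\varepsilon^u,\varepsilon^f)$ of any size, every global solution $(u,f)$ of $(\mathfrak P_\varepsilon)$ satisfies*
$$\|u-\bar u\|^2+2\gamma\|f-\bar f\|^2\le16\|\varepsilon^u\|^2+\frac8\gamma\|\varepsilon^f\|^2. \tag{4.9}$$
*For $\gamma=0$ we require $\varepsilon^f=0$ and omit the last term. In particular, on the whole set $\{\mathrm{Re}_\ell\le c\}$ the map $u_{\rm d}\mapsto\bar u$ has $L^2$-Lipschitz constant at most 4.*

*(iii) If $\gamma>0$, then (SSC) holds, and so do all conclusions of Theorem 3.3, including (3.2) for all three perturbations. The constants in this part may depend on the data.*

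*Proof.* (i) We use the scaled variables and first let $\gamma>0$. Consider the map (2.3), with $\varepsilon=0$ and target $ty$, $0\le t\le1$, on the closed ball of radius $\delta$ in $(V\cap C^1(\overline{\Omega_\ell}))^2$. Since $W^{2,q}$ is compactly embedded in $C^1$, this is a completely continuous homotopy. By Lemma 4.2 it has no fixed point on the boundary, and for $t=0$ its only fixed point is zero.

Near zero we have $\Pi(w/\gamma)=w/\gamma$, so the map is smooth there. Its linearization leads to $Au=w/\gamma$, $Aw=-u$, which forces $\|u\|^2+\|w\|^2/\gamma=0$. Hence the Leray-Schauder degree is $\pm1$, and there is a fixed point for $t=1$.

If $\gamma=0$, we are in case (II). Take solutions for $\gamma_j\downarrow0$, keeping $S$ and $\ell$ fixed. The controls are bounded by $\kappa$, and the states and adjoint states are bounded in $W^{2,q}(\Omega_\ell)$. Along a subsequence the controls converge weakly in $L^2$, and the states and adjoint states converge in $C^1$. This suffices to pass to the limit in (2.2).

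In either case $\|\nabla\bar w\|_\infty\le1/4$, also in the original variables. Lemma 2.1 and (2.1) give (4.8).

(ii) Denote by $d^2$ the sum of the last two terms in (4.8). From $J_\varepsilon(u,f)\le J_\varepsilon(\bar u,\bar f)$ we get
$$d^2\le(\varepsilon^u,u-\bar u)+(\varepsilon^f,f-\bar f)\le d\,\big(4\|\varepsilon^u\|^2+2\gamma^{-1}\|\varepsilon^f\|^2\big)^{1/2}.$$
This is (4.9). A change of the target is a perturbation $\varepsilon^u$.

(iii) By (2.1), $Q(v)\ge\frac12\|v\|^2$. Condition (B) follows from (4.1). ∎

**Corollary 4.4** *Let $\nu>0$ and $u_{\rm d}\in L^q$ be arbitrary. There is $\ell_1>0$ such that the conclusions of Theorem 4.3 hold whenever (4.1) is satisfied with $\gamma\le\ell_1^4/\nu^2$ and $r\ge\nu^2/\ell_1^3$, in each of the following situations:*

- *$n=2$;*
- *$n=3$ and $Pu_{\rm d}$ belongs to the domain of $A^{1/4}$, for example to $V$;*
- *$n=3$, $\gamma>0$ and $r\ge\nu^{1/2}\gamma^{-3/4}$.*

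*Proof.* The two inequalities say that $\ell\le\ell_1$, so it suffices to show that $\mathrm{Re}_\ell(u_{\rm d})\to0$ as $\ell\to0$. The first term of (4.2) tends to zero because $q>n$. This settles the third situation, which is case (I). For $n=2$, the second term tends to zero because $V$ is dense in $H$.

For $n=3$, expand $y$ in eigenfunctions of $A$, with eigenvalues $\lambda_k$ and coefficients $y_k$, and truncate at $\lambda_k\le\ell^{-2}$. The square of the second term is at most
$$2\nu^{-2}\sum_k\min\{\ell^{-1},\ell\lambda_k\}\,y_k^2 .$$
The minimum is bounded by $\lambda_k^{1/2}$, so the sum tends to zero by dominated convergence. ∎

**Remark 4.5** The optimal flows in Corollary 4.4 need not be slow. Every solenoidal test field is an admissible state for small $\ell$, and its control cost tends to zero. Hence $\bar u\to Pu_{\rm d}$ in $L^2$ as $\ell\to0$, however large $\|Pu_{\rm d}\|/\nu$ is.

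In case (I) the constraint turns out to be inactive at the solution. In case (II) it can be active. For instance, if $\gamma=0$ and $Pu_{\rm d}\notin X$, then $\bar w\ne0$, and $\bar f(x)\in\partial S(x)$ for a.a. $x$ with $\bar w(x)\neq0$.

**Remark 4.6** Theorem 4.3 does not exclude further local solutions, and it does not cover constraint sets that violate (4.1). We do not know whether the second term in (4.2) can be omitted in case (II).

## 5 Sharpness of the threshold

We now show that the constant $c$ in Theorem 4.3 cannot be replaced by a large one. The idea of deriving nonuniqueness from nonconvexity is that of Christof and Hafemeyer (2022). Here we also need a bound on the exceptional target that is uniform in all parameters.

By an *Euler field* we mean a solenoidal $a\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ for which $(a\cdot\nabla)a$ is a gradient. Nonzero Euler fields exist. For $n=2$ one takes a circular vortex, and for $n=3$ this is the theorem of Gavrilov (2019).

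**Lemma 5.1** *There are Euler fields $a_\pm$ with $|\Delta a_\pm|\le1$ and a solenoidal test field $\varphi$, all supported in $B_1$, such that $a_*=(a_++a_-)/2$ satisfies $\beta:=b(a_*,a_*,\varphi)>0$.*

*Proof.* Take an Euler field $a$ and a point $x_0$ with $\xi=a(x_0)\ne0$. The field $\varphi=(\xi\cdot\nabla)a$ is solenoidal, and it is nonzero because $a$ has compact support. Put $a_+=a$ and $a_-(x)=a(x_0+\sigma x)$. Then $b(a_\pm,a_\pm,\varphi)=0$. As $\sigma\downarrow0$,
$$b(a_+,a_-,\varphi)\to0,\qquad b(a_-,a_+,\varphi)\to\|\varphi\|^2 .$$
Fix a small $\sigma$, dilate all three fields, and multiply $a_\pm$ by a small constant. ∎

The next lemma is a Caccioppoli estimate of a known type, cf. Seregin (2016).

**Lemma 5.2** *Let $u\in W^{1,2}(B_{2\Lambda})$ be a weak solution of the Navier-Stokes equations in $B_{2\Lambda}$ with viscosity 1 and force $f$. If the $L^2(B_{2\Lambda})$-norms of $u$ and $f$ are at most $M$, then $\|\nabla u\|_{L^2(B_\Lambda)}\le C(\Lambda,M)$.*

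*Proof.* Put $d(t)=\|\nabla u\|^2_{L^2(B_t)}$. For $\Lambda\le s<t\le2\Lambda$, take a cut-off function $\chi$ supported in $B_t$, with $\chi=1$ on $B_s$ and $|\nabla\chi|\le2/(t-s)$. The Bogovskiĭ operator on $B_t$ provides $\psi$ with zero trace, $\operatorname{div}\psi=u\cdot\nabla\chi$, and
$$\|\nabla\psi\|_p\le\frac C{t-s}\|u\|_{L^p(B_t)},\qquad p=2,3 .$$
Test the equation with $\chi u-\psi$ and integrate the convective term by parts. Using $\|u\|_3^3\le\|u\|^{3/2}\|u\|_6^{3/2}$ on $B_t$, we get
$$d(s)\le\frac C{t-s}\big(1+d(t)^{1/2}+\|u\|^3_{L^3(B_t)}\big)\le\frac C{t-s}\big(1+d(t)^{3/4}\big)\le\frac12d(t)+\frac C{(t-s)^4}.$$
Iterate along $t_k=2\Lambda-\Lambda\theta^k$, where $2^{-1/4}<\theta<1$. ∎

**Theorem 5.3** *There are $\ell_*,C_*>0$, depending only on $\Omega,q,\kappa$, with the following property. Whenever (4.1) holds with $\ell\le\ell_*$, there is a solenoidal $u_{\rm d}\in C_c^\infty(\Omega;\mathbb R^n)$ with*
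$$\mathrm{Re}_\ell(u_{\rm d})\le C_*,\qquad\|u_{\rm d}\|\le C_*\nu\ell^{n/2-1},$$
*for which $(\mathfrak P)$ has at least two globally optimal states.*

*Proof.* We use the scaled variables. Thus $\gamma\le1\le r$, and $\gamma=1$ or $r=1$. The domains $\Omega_\ell$ exhaust $\mathbb R^n$ as $\ell\to0$. Put $j(u,f)=\frac12\|u\|^2+\frac\gamma2\|f\|^2$.

*Step 1: two inexpensive states with an expensive midpoint.* For $\Lambda\ge1$ set
$$u_\pm=\Lambda^2a_\pm(\cdot/\Lambda),\quad f_\pm=-\Delta u_\pm,\quad u_*=\tfrac12(u_++u_-),\quad\varphi_\Lambda=\varphi(\cdot/\Lambda).$$
Suppose $B_{2\Lambda}\subset\Omega_\ell$. Since $|f_\pm|\le1$, both pairs $(u_\pm,f_\pm)$ are admissible, and $j(u_\pm,f_\pm)\le m:=C_0\Lambda^{n+4}$ with a fixed $C_0$.

Let $(u,f)$ be any admissible pair with $j(u,f)\le m$. Because $\gamma=1$ or $|f|\le\kappa$,
$$\|u\|+\|f\|_{L^2(B_{2\Lambda})}\le C\Lambda^{n/2+2}. \tag{5.1}$$
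The state equation then gives
$$b(u,u,\varphi_\Lambda)=(f,\varphi_\Lambda)+(u,\Delta\varphi_\Lambda)\le C_1\Lambda^{n+2}, \tag{5.2}$$
with $C_1$ independent of $\Lambda$. In contrast, $b(u_*,u_*,\varphi_\Lambda)=\beta\Lambda^{n+3}$. We fix $\Lambda\ge1$ with $\beta\Lambda>C_1$.

*Step 2: choice of the target.* Let $Y_1\subset Y_2\subset\cdots$ be finite-dimensional spaces of solenoidal test fields whose union is dense among the solenoidal fields in $L^2(\mathbb R^n)$. Choose $\ell_k>0$ such that, for $\ell\le\ell_k$, the domain $\Omega_\ell$ contains $B_{2\Lambda}$ and the supports of all fields in $Y_k$. For data with $\ell\le\ell_k$, define on $Y_k$ the finite convex function
$$\Phi(y)=\max\{(y,u)-j(u,f);\ (u,f)\text{ admissible}\}.$$
The maximizers are the global solutions of $(\mathfrak P)$ with target $y$. We have $\Phi(0)=0$. Averaging over the two pairs of Step 1 gives
$$\Phi(y)\ge(y,u_*)-m. \tag{5.3}$$
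Hence $\Phi(y)-(y,u_*)+\frac1{2k}\|y\|^2$ has a minimizer $y_k\in Y_k$, and $\|y_k\|^2\le2mk$.

Suppose that the target $y_k$ has only one optimal state $u_k$, and let $f_k$ be an optimal control. By weak compactness, optimal states for targets tending to $y_k$ converge weakly to $u_k$. Therefore $\Phi$ is differentiable at $y_k$, with derivative $(u_k,\cdot)$. Minimality of $y_k$ gives
$$(u_k-u_*,\psi)=-k^{-1}(y_k,\psi)\qquad\forall\psi\in Y_k. \tag{5.4}$$
By (5.3) and (5.4),
$$j(u_k,f_k)=(y_k,u_k)-\Phi(y_k)\le m-k^{-1}\|y_k\|^2\le m. \tag{5.5}$$

*Step 3: uniformity.* Assume that for every $k$ there are data satisfying (4.1), with $\ell\le\ell_k$, for which $y_k$ has only one optimal state $u_k$. Extend $u_k$ by zero. By (5.4), (5.5) and $\|y_k\|/k\to0$, we have $u_k\rightharpoonup u_*$ in $L^2(\mathbb R^n)$. By (5.1) and Lemma 5.2, the convergence is strong in $L^2(B_\Lambda)$. Hence
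$$b(u_k,u_k,\varphi_\Lambda)=-b(u_k,\varphi_\Lambda,u_k)\to\beta\Lambda^{n+3},$$
which contradicts (5.2).

So there is one $k$ such that, for all data with $\ell\le\ell_k$, the target $y_k$ has at least two optimal states. These targets lie in a fixed bounded subset of the finite-dimensional space $Y_k$. In the scaled variables $\mathrm{Re}_\ell(y_k)\le\|y_k\|_q+\|y_k\|$, which is therefore bounded by a constant $C_*$. Put $\ell_*=\ell_k$ and undo the scaling. ∎

## References

Abergel, F. and Casas, E. (1993) Some optimal control problems of multistate equations appearing in fluid mechanics. *RAIRO Modél. Math. Anal. Numér.* **27**, 223–247.

Ahmad Ali, A., Deckelnick, K. and Hinze, M. (2016) Global minima for semilinear optimal control problems. *Comput. Optim. Appl.* **65**, 261–288.

Casas, E., Mateos, M. and Raymond, J.-P. (2007) Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier-Stokes equations. *SIAM J. Control Optim.* **46**, 952–982.

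Christof, C. and Hafemeyer, D. (2022) On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* **12**; arXiv:2007.08250.

Deimling, K. (1985) *Nonlinear Functional Analysis.* Springer, Berlin.

de los Reyes, J.C. and Griesse, R. (2008) State-constrained optimal control of the three-dimensional stationary Navier-Stokes equations. *J. Math. Anal. Appl.* **343**, 257–272.

Domínguez Corella, A., Jork, N., Nečasová, Š. and Simon, J.S.H. (2024) Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls. *J. Optim. Theory Appl.* **201**, 790–824.

Fabre, C. and Lebeau, G. (1996) Prolongement unique des solutions de l'équation de Stokes. *Comm. Partial Differential Equations* **21**, 573–596.

Farwig, R. and Sohr, H. (1994) Generalized resolvent estimates for the Stokes system in bounded and unbounded domains. *J. Math. Soc. Japan* **46**, 607–643.

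Fernández-Cara, E., Guerrero, S., Imanuvilov, O.Yu. and Puel, J.-P. (2004) Local exact controllability of the Navier-Stokes system. *J. Math. Pures Appl.* **83**, 1501–1542.

Fuica, F. and Jork, N. (2026) Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations. arXiv:2605.01633.

Galdi, G.P. (2011) *An Introduction to the Mathematical Theory of the Navier-Stokes Equations. Steady-State Problems.* 2nd ed., Springer, New York.

Gavrilov, A.V. (2019) A steady Euler flow with compact support. *Geom. Funct. Anal.* **29**, 190–197.

Lions, J.-L. (1973) *Perturbations singulières dans les problèmes aux limites et en contrôle optimal.* Lecture Notes in Math. **323**, Springer, Berlin.

Málek, J. and Roubíček, T. (1999) Optimization of steady flows for incompressible viscous fluids. In: *Applied Nonlinear Analysis*, Plenum Press, New York, 355–372.

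Qui, N.T. and Wachsmuth, D. (2019) Full stability for a class of control problems of semilinear elliptic partial differential equations. *SIAM J. Control Optim.* **57**; arXiv:1710.07488.

Roubíček, T. and Tröltzsch, F. (2003) Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control Cybernet.* **32**, 683–705.

Seregin, G. (2016) Liouville type theorem for stationary Navier-Stokes equations. *Nonlinearity* **29**, 2191–2195.

Temam, R. (1975) On the Euler equations of incompressible perfect fluids. *J. Funct. Anal.* **20**, 32–43.

Tröltzsch, F. and Wachsmuth, D. (2006) Second-order sufficient optimality conditions for the optimal control of Navier-Stokes equations. *ESAIM Control Optim. Calc. Var.* **12**, 93–119.

Vexler, B. (2026) Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641.

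Wachsmuth, D. (2005) Regularity and stability of optimal controls of nonstationary Navier-Stokes equations. *Control Cybernet.* **34**, 387–410.
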